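# Safeguarded Inexact SCA-ADMM: The Optimal Stationarity Rate for Every Gradient Error Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the distributed inexact successive convex approximation ADMM (DISC-ADMM), Kumar, Rajawat and Palomar bound the squared stationarity residual by $\mathcal O(E_T+1/T)$, where $E_T$ is the mean squared gradient error. We add a trust region and a clipped dual step, and prove that $E_T$ can then be replaced by the square of a trimmed mean of the error norms. At every node, the $\sqrt T$ worst time slots can be discarded without changing the rate, and discarding a fraction $\beta$ costs $\mathcal O(\beta^2)$. The bound holds on every sample path, for composite objectives, convex surrogates and asynchronous updates. We also prove a lower bound for randomized methods that broadcast their query points. It matches the upper bound, up to an absolute constant, for every prescribed list of error magnitudes at every node.

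## I. Introduction

Distributed methods for non-convex problems rarely see exact gradients. Quantization and early termination of inner solvers produce small, frequent errors. Faulty sensors, damaged packets and attacks produce rare errors of arbitrary size. A general theory of inexact methods should say how much each kind costs.

The DISC-ADMM of Kumar, Rajawat and Palomar [1] combines the alternating direction method of multipliers (ADMM) with successive convex approximation (SCA), and accepts errors from any source. Its main theorem states that one of the first $T$ iterates has squared residual $\mathcal O(E_T+1/T)$. A single error of size $\sqrt T$ makes this bound constant, and we show that such an error can indeed stall the algorithm for all $T$ iterations.

Later work offers partial remedies. Normalized and trust-region gradient methods depend on the mean error norm [2], [3], which a single outlier can still make arbitrarily large. Byzantine-robust methods tolerate unbounded errors under structural assumptions, such as a common data distribution together with an honest majority or random failures [4], [5]. This paper determines the attainable accuracy when the losses of the nodes are unrelated and only the magnitudes of the errors are restricted.

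Write $L=\sum_kL_k$ for the sum of the smoothness constants of the losses, $\Delta$ for the initial gap, and $\tau$ for the delay bound. For a convex regularizer, the contributions take the following form.

- A safeguarded DISC-ADMM has average residual of order
$$\sqrt{\frac{\tau L\Delta}{T}}+\sqrt{\Delta\sum_kL_k\beta_k^2}+\sum_kM_k(\beta_k),$$
where $M_k(\beta_k)$ is the mean error norm of node $k$ after the largest fraction $\beta_k$ of its errors is set to zero (Theorem 1). The rate $\mathcal O(E_T+1/T)$ is a corollary.
- A restarted version needs no information about the errors or the horizon. Its rate depends on the mean of the total error per slot, truncated at order $\sqrt{L\Delta}$ (Theorem 2).
- Both rates are optimal for every error profile (Theorem 3). In particular, if each node may give $m$ arbitrary replies, then $\Theta(L\Delta/\epsilon^2+m\sqrt{L\Delta}/\epsilon)$ broadcast rounds are necessary and sufficient for a small residual $\epsilon$.
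- The unmodified algorithm does not attain these rates (Proposition 1).

Norms are Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $a_+=\max\{a,0\}$, and $\operatorname{clip}_c$ for the projection onto the ball of radius $c$ about the origin.

## II. Problem Formulation

As in [1], $K$ nodes solve
$$\mathsf P=\inf_{\{x_k\},z}\Big\{h(z)+\sum_{k=1}^Kg_k(x_k)\ :\ P_k(x_k-z)=0\text{ for all }k\Big\}>-\infty. \tag{1}$$
Each $P_k$ is an orthogonal projection on $\mathbb R^n$, and $g_k(x)=g_k(P_kx)$. The choice $P_k=I$ describes a network with a fusion center. Coordinate projections onto neighborhoods, with a separable $h$, describe a fully decentralized network.

The regularizer is $h=h^s+h^c$. Here $h^s$ is smooth, while $h^c$ is proper, closed and convex, and includes the indicator of any constraint set. Put $f=h^s+\sum_kg_k$ and $F=f+h^c$. The *residual* at $z$ is
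$$s(z)=\operatorname{dist}\big(0,\nabla f(z)+\partial h^c(z)\big).$$
The stationarity measure of [1] is $s(z)^2$.

The algorithm starts from $z^0\in\operatorname{dom}h^c$, $x_k^0=z^0$ and $y_k^0\in\operatorname{range}P_k$. Throughout, $\Delta>0$ bounds the initial primal-dual gap:
$$F(z^0)-\mathsf P+\sum_k\frac{\|y_k^0+\nabla g_k(z^0)\|^2}{L_k}\le\Delta. \tag{2}$$
The initial dual mismatch also enters the bound of [1], where it is counted as the first gradient error.

## III. Safeguarded DISC-ADMM

### A. Surrogate functions and delays

**A1.** The function $h^s$ is $L_h$-smooth. Its surrogate $\tilde h^s(\cdot;\bar z)$ is convex and $L_h$-smooth, and $\nabla\tilde h^s(\bar z;\bar z)=\nabla h^s(\bar z)$.

**A2.** The function $g_k$ is $L_k$-smooth, with $L_k>0$. Its surrogate $\tilde g_k(x;\bar z)$ is convex and $L_k$-smooth in $x$, depends on $x$ only through $P_kx$, and satisfies $\nabla\tilde g_k(\bar z;\bar z)=\nabla g_k(\bar z)$.

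**A3.** Let $\mathcal S_t$ be the set of nodes that update in slot $t$. Every node updates at least once in any $\tau$ consecutive slots. A node $k\in\mathcal S_t$ builds its surrogate at $z^{[t]_k}$, where $(t-\tau)_+\le[t]_k\le t$.

These assumptions follow from those of [1]. We do not need its requirement that every update use a fresh gradient.

### B. Update rule

Let $d_\phi$ be the Bregman divergence of a convex $L_\phi$-smooth function $\phi$. Choose $\eta\in(0,\infty]$, a radius $r>0$, and penalties
$$\rho_k\ge6\,(L_k+L_\phi/\eta). \tag{3}$$
Put $\Lambda=L_h+\sum_k\rho_k$. In slot $t$, the consensus update is
$$z^t\in\arg\min_{\|z-z^{t-1}\|\le r}\ \tilde h^s(z;z^{t-1})+h^c(z)+\sum_k\Big[\langle y_k^{t-1},x_k^{t-1}-z\rangle+\frac{\rho_k}2\|P_k(x_k^{t-1}-z)\|^2\Big]. \tag{4}$$
For $k\in\mathcal S_t$, let $d_k^t\le\tau$ be the time since the previous update of node $k$, counting slot $0$ as an update. Using a differentiable inexact surrogate $\tilde g_k(\cdot;\bar z,\xi)$, compute
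$$\hat x_k^t\in\arg\min_x\ \tilde g_k(x;z^{[t]_k},\xi_k^t)+\langle y_k^{t-1},x-z^t\rangle+\frac{\rho_k}2\|P_k(x-z^t)\|^2+\frac1\eta d_\phi(P_kx,P_kx_k^{t-1}), \tag{5}$$
$$x_k^t=z^t+\operatorname{clip}_{d_k^tr}\big(P_k(\hat x_k^t-z^t)\big),\qquad y_k^t=y_k^{t-1}+\rho_k(x_k^t-z^t). \tag{6}$$
The other nodes keep their variables. As in [1], the minimum in (5) is assumed to be attained.

The two safeguards are the constraint in (4) and the clipping in (6). Setting $r=\infty$ gives DISC-ADMM.

The gradient error is defined as in [1]:
$$e_k^t=\nabla\tilde g_k(\hat x_k^t;z^{[t]_k},\xi_k^t)-\nabla\tilde g_k(\hat x_k^t;z^{[t]_k}),\qquad E_T=\frac1T\,\mathbb E\sum_{t=1}^T\sum_{k\in\mathcal S_t}\|e_k^t\|^2.$$
Let $\varepsilon_k^t$ be the error norm at the first update of node $k$ in slots $t,\dots,T$, or zero if there is none. In the synchronous case, $\varepsilon_k^t=\|e_k^t\|$. The *trimmed mean error* is
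$$M_k(\beta)=\min_{O\subset\{1,\dots,T\},\ |O|\le\beta T}\ \frac1T\sum_{t\notin O}\varepsilon_k^t. \tag{7}$$

### C. Connections to existing works

- Normalized steps are known to incur an error term linear in the error norm. See Cutkosky and Mehta [2], and Kovalev [3] for composite trust-region steps. Lemma 1 adapts their argument to (4). The trimming in (7), and its exact price, are new here.
- Clipping the correction to a stored vector appears in centered clipping [6] and Clip21 [7]. Malinovsky et al. [8] use a clipping level proportional to the step length. The closest algorithm is $\alpha$-NormEC [9], which combines bounded corrections with a normalized server step and is analyzed for exact gradients and Gaussian privacy noise. Lemma 2 treats arbitrary errors.
- Turan et al. [4] let all agents fail according to Markov chains. Dorfman et al. [5] tolerate about $\sqrt T$ rounds in which the identities of the Byzantine workers change. In both works the honest workers share one objective. Here the losses are unrelated, and all nodes may fail together at adversarial times.
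- Cumulative error budgets have been studied for convex problems [10], [11]. For non-convex problems, lower bounds are known for exact gradients [12] and for oracles with bounded bias [13]. We know of no earlier matching bounds for general error profiles, even when $K=1$.

## IV. Implementation in Distributed Topologies

### A. Fusion-centric implementation

With linear surrogates and $\eta=\infty$, node $k$ sends an inexact gradient $\hat g_k^t$, and (6) becomes
$$y_k^t=y_k^{t-1}-\operatorname{clip}_{\rho_kd_k^tr}\big(y_k^{t-1}+\hat g_k^t\big).$$
The safeguards therefore need no additional messages.

The fusion center can also tune $r$ by the standard doubling trick. Let $\nu^t$ be the multiplier vector of the constraint in (4), defined in (10) below. Let $u_k^t=\rho_kP_k(\hat x_k^{t'}-z^{t'})$ be the unclipped dual step at the first update $t'\ge t$ of node $k$. Put $H=\sqrt{\Lambda\Delta}$ and
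$$o_t=\min\Big\{H,\ \|\nu^t\|+\sum_k\|u_k^t\|+\tau\Lambda r\Big\}. \tag{8}$$
This number is known by the end of slot $t+\tau-1$.

**Algorithm 1 (self-tuned version).**

1. Set $r=\Delta/(\tau H)$.
2. Start a run of (4)–(6) from the initial variables, numbering its slots from $1$.
3. If $r\sum_{t\le\ell-\tau+1}o_t>75\Delta$ at the end of slot $\ell$ of the run, halve $r$ and return to Step 2.

Assumption A3 is required within each run. Discarding messages from earlier runs ensures this at the cost of at most doubling $\tau$.

### B. Decentralized implementation

For the partially separable problem, replace the ball in (4) by the cube $\|z-z^{t-1}\|_\infty\le r/\sqrt n$. The update then splits over the coordinates, each of which is updated in every slot. Theorem 1 remains true with its right-hand sides multiplied by $\sqrt n$; see Appendix A.

## V. Convergence Analysis

### A. Preliminaries

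*1) Distances.* By (4), (6) and A3, whatever the errors are,
$$\|z^t-z^{t'}\|\le r|t-t'|,\qquad\|x_k^{t-1}-z^t\|\le2\tau r. \tag{9}$$

*2) Optimality condition for (4).* The point $z^{t-1}\in\operatorname{dom}h^c$ is interior to the trust region, so the subdifferential sum rule applies. There are $\zeta^t\in\partial h^c(z^t)$ and a vector $\nu^t$ normal to the trust region at $z^t$ such that
$$\nabla\tilde h^s(z^t;z^{t-1})+\zeta^t-\sum_ky_k^{t-1}+\sum_k\rho_kP_k(z^t-x_k^{t-1})+\nu^t=0. \tag{10}$$
Normality gives $\langle\nu^t,z^t-z^{t-1}\rangle=r\|\nu^t\|$.

*3) Optimality condition for (5).* Define the dual mismatches
$$w_k^t=y_k^{t-1}+\nabla g_k(z^t),\qquad\omega_t=\sum_k\|w_k^t\|.$$
For $k\in\mathcal S_t$, the first-order condition of (5) reads
$$u_k^t+w_k^t=-e_k^t-\big[\nabla\tilde g_k(\hat x_k^t;z^{[t]_k})-\nabla g_k(z^t)\big]-\frac1\eta P_k\big[\nabla\phi(P_k\hat x_k^t)-\nabla\phi(P_kx_k^{t-1})\big].$$
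Add and subtract $\nabla g_k(z^{[t]_k})$ in the first bracket. By A2 and (9), that bracket has norm at most $L_k(\|u_k^t\|/\rho_k+2\tau r)$. The second bracket obeys the same bound with $L_\phi$ in place of $L_k$. Hence (3) gives
$$\|u_k^t+w_k^t\|\le\|e_k^t\|+\tfrac16\|u_k^t\|+\tfrac13\rho_k\tau r\qquad(k\in\mathcal S_t). \tag{11}$$

### B. Main results and proofs

**Theorem 1.** *Assume A1–A3, (2) and (3). For every error sequence and all $\beta_1,\dots,\beta_K\in[0,1]$, the iterates of (4)–(6) satisfy*
$$\frac1T\sum_{t=1}^Ts(z^t)\le\frac{\Delta}{rT}+17\tau\Lambda r+32\,rT\sum_k\rho_k\beta_k^2+16\sum_kM_k(\beta_k). \tag{12}$$
*In particular, if $B\ge\tau\Lambda/T+\sum_k\rho_k\beta_k^2$ and $r=T^{-1}\sqrt{\Delta/(32B)}$, then*
$$\frac1T\sum_{t=1}^Ts(z^t)\le12\sqrt{B\Delta}+16\sum_kM_k(\beta_k). \tag{13}$$

The left side is the expected residual of a uniformly sampled iterate. The errors influence the choice of $r$ only through the number $B$. The next choice uses neither $B$ nor $\Delta$.

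**Corollary 1.** *Let $r=r_0/\sqrt T$ for any fixed $r_0>0$. On every sample path,*
$$\min_{1\le t\le T}s(z^t)^2=\mathcal O\Big(\frac1T+\Big[\sum_kM_k(T^{-1/2})\Big]^2\Big).$$
*In particular, $\mathbb E\min_ts(z^t)^2=\mathcal O(E_T+1/T)$.*

Thus the best-iterate rate of [1] is retained, and every node may be arbitrarily wrong during $\sqrt T$ slots at no cost in rate. The bad slots may differ between nodes, so in a large network every slot may contain an unbounded error. Note that (12) bounds the average residual, whereas the proof in [1] averages its square.

For Algorithm 1, define $\varepsilon_k^t$ within each run, and let $\varepsilon^t=\sum_k\varepsilon_k^t$.

**Theorem 2.** *Under the same assumptions, for every $T$ and every error sequence, the first $T$ iterates of Algorithm 1, counted over all runs, satisfy*
$$\frac1T\sum_{t=1}^T\min\{s(z^t),H\}\le905\Big(\sqrt{\frac{\tau\Lambda\Delta}T}+\frac1T\sum_{t=1}^T\min\{\varepsilon^t,H\}\Big). \tag{14}$$

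Whenever the right side is below $H$, it also bounds $\min_ts(z^t)$. The constants have not been optimized.

Both theorems rest on two lemmas. The first reduces stationarity to the dual mismatches.

**Lemma 1.** *For every $t\ge1$,*
$$s(z^t)\le\|\nu^t\|+\omega_t+2\tau\Lambda r, \tag{15}$$
$$\|\nu^t\|\le\frac{F(z^{t-1})-F(z^t)}r+\omega_t+\frac52\tau\Lambda r. \tag{16}$$

The second shows that $m$ bad slots contribute order $m^2$ to the total mismatch, however large their errors are.

**Lemma 2.** *For every node $k$ and every $O\subset\{1,\dots,T\}$,*
$$\sum_{t=1}^T\|w_k^t\|\le\frac{2\|y_k^0+\nabla g_k(z^0)\|^2}{\rho_kr}+8\sum_{t\notin O}\varepsilon_k^t+16\rho_kr|O|^2+6\rho_k\tau rT. \tag{17}$$

Appendices A–D prove Lemma 1, Lemma 2, Theorem 1 with its corollary, and Theorem 2, in that order.

### C. Optimality

A *broadcast method* with $N$ rounds knows $h$, $\Delta$ and the $L_k$, and has $z^0=0$ and $y_k^0=0$. In round $i$ it selects any point $q^i$, using earlier replies and private randomness. Each node $k$ replies $\nabla g_k(q^i)+e_k^i$. At the end, the method lists $N'$ points.

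A *profile* consists of numbers $\infty\ge b_k(1)\ge\dots\ge b_k(N)\ge0$ for each node. The errors *obey* it if the $j$-th largest error norm of node $k$ is at most $b_k(j)$. The errors may depend on the queries, and the method may know the profile. Define
$$\mathcal E=\frac1N\min_{m_1,\dots,m_K\in\{0,\dots,N\}}\Big\{\sqrt{\Delta\sum_kL_km_k^2}+\sum_k\sum_{j>m_k}b_k(j)\Big\}. \tag{18}$$

**Theorem 3.** *Fix $N$, $N'$, $\Delta$, the $L_k$, a profile and a randomized broadcast method. There are an instance of (1) with $P_k=I$, linear $h$ and $L_k$-smooth $g_k$ satisfying (2), and errors that always obey the profile, such that with probability at least $1/2$ every listed point $z$ has*
$$s(z)\ge\mathcal E/600.$$
*If $N'\le N$, the right side can be replaced by $c_0\big(\sqrt{L\Delta/N}+\mathcal E\big)$, where $c_0>0$ is an absolute constant.*

This theorem has three consequences.

*1) Theorem 1 is sharp for every profile.* Let $h$ be convex. Take linear surrogates, $\eta=\infty$ and $\rho_k=6L_k$, and let all nodes update at a common point in slots $\tau,2\tau,\dots,N\tau=T$. This is a broadcast method. Apply (13) with $\beta_k=m_k/N$, where the $m_k$ attain (18). A uniformly sampled iterate then has expected residual at most $30(\sqrt{L\Delta/N}+\mathcal E)$. The minimax expected residual of broadcast methods is therefore
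$$\Theta\big(\sqrt{L\Delta/N}+\mathcal E\big),$$
with absolute constants.

*2) Theorem 2 is sharp for every profile $b$ of the total error.* Take $b_k=(L_k/L)b$. The errors constructed in Appendix E obey these profiles under one common ordering of the rounds, so the sums of their norms obey $b$. Jensen's inequality gives $\sqrt{\Delta\sum_kL_km_k^2}\ge\sqrt{L\Delta}\sum_k(L_k/L)m_k$. Hence
$$\mathcal E\ge\frac1N\sum_j\min\{b(j),\sqrt{L\Delta}\}.$$

*3) Arbitrary replies have an unavoidable cost.* If each node gives at most $m\le N$ arbitrary replies and is otherwise exact, then $\mathcal E=m\sqrt{L\Delta}/N$. This yields the complexity stated in the introduction. Any fixed positive fraction of arbitrary replies rules out a vanishing guarantee. In particular, $E_T$ cannot be replaced by the median squared error.

Finally, some modification of DISC-ADMM is necessary.

**Proposition 1.** *Take $r=\infty$, $K=n=1$, $h=0$, $\phi(x)=x^2/2$, linear surrogates and no delays. Fix $\rho,\eta>0$, and let $T\ge\max\{2,8(\rho+1/\eta)\}$. There are a $1$-smooth loss satisfying (2) with $\Delta=3/2$, and an error sequence with one nonzero term, of size $4\sqrt{(\rho+1/\eta)T}$, such that $s(z^t)=1$ for all $1\le t\le T$.*

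On the same instances, Corollary 1 gives squared residual $\mathcal O(1/T)$. Theorem 3 and Proposition 1 are proved in Appendices E and F.

## VI. Conclusion

With a trust region and a clipped dual step, the accuracy of DISC-ADMM is governed by trimmed means of the error norms. The resulting rate is minimax optimal among broadcast methods for every error profile. The analysis treats the errors as arbitrary and does not exploit cancellation of zero-mean noise. We leave open the price of adapting to unknown node-wise profiles, and the lower bound for randomized methods that query different nodes at different points.

## Appendix A: Proof of Lemma 1

Let $G=\nabla f(z^t)+\zeta^t$, so that $s(z^t)\le\|G\|$. By (10),
$$G+\nu^t=\big[\nabla h^s(z^t)-\nabla\tilde h^s(z^t;z^{t-1})\big]+\sum_kw_k^t-\sum_k\rho_kP_k(z^t-x_k^{t-1}).$$
By A1, the bracket has norm at most $2L_hr$. With (9), this gives
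$$\|G+\nu^t\|\le\omega_t+2\tau\Lambda r,$$
which proves (15).

The function $f$ is $\Lambda$-smooth and $h^c$ is convex. Therefore
$$F(z^t)-F(z^{t-1})\le\langle G,z^t-z^{t-1}\rangle+\tfrac12\Lambda r^2\le-r\|\nu^t\|+r\|G+\nu^t\|+\tfrac12\Lambda r^2.$$
Rearranging proves (16). ∎

The cube of Section IV-B lies inside the ball, so (9) still holds for it. Its normal vectors satisfy $\langle\nu^t,z^t-z^{t-1}\rangle=r\|\nu^t\|_1/\sqrt n\ge r\|\nu^t\|/\sqrt n$. The only change in the analysis is thus a factor $\sqrt n$ on the right of (16).

## Appendix B: Proof of Lemma 2

Fix $k$, drop it from the notation, and put $\mu=\rho r$. Let $0=t_0<t_1<\dots<t_I\le T$ be the update slots, and set
$$d_i=t_i-t_{i-1},\qquad\mathbf a_i=y^{t_i}+\nabla g(z^{t_i}),\qquad a_i=\|\mathbf a_i\|,\qquad\kappa_i=\|e^{t_i}\|+\mu\tau/2.$$
By (3) and (9), $\nabla g(z^t)$ moves by at most $\mu/6$ per slot.

*One update.* Let $\mathbf c=\operatorname{clip}_{\mu d_i}(u^{t_i})$ be the dual step in (6), and let $v=u^{t_i}-\mathbf c$. Then $\mathbf a_i+v=w^{t_i}+u^{t_i}$ and $\|u^{t_i}\|\le\|v\|+\mu\tau$. So (11) gives
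$$\|\mathbf a_i+v\|\le\tfrac16\|v\|+\kappa_i. \tag{19}$$
We claim that
$$\langle\mathbf a_i,\mathbf c\rangle\le\mu d_i\big(-\tfrac57a_i+\tfrac{12}7\min\{a_i,\kappa_i\}\big). \tag{20}$$
If $a_i\le\kappa_i$, this follows from the Cauchy–Schwarz inequality. Otherwise (19) gives $\|v\|\ge\frac67(a_i-\kappa_i)>0$. The clipping is then active, so $\mathbf c=\mu d_iv/\|v\|$. Using (19) again,
$$\langle\mathbf a_i,v/\|v\|\rangle\le-\tfrac56\|v\|+\kappa_i\le-\tfrac57a_i+\tfrac{12}7\kappa_i,$$
which proves (20).

Since $\|\mathbf a_i-\mathbf a_{i-1}-\mathbf c\|\le\mu d_i/6$, it follows that
$$a_i^2-a_{i-1}^2\le2\langle\mathbf a_i,\mathbf a_i-\mathbf a_{i-1}\rangle\le\mu d_i\big(-a_i+4\min\{a_i,\kappa_i\}\big). \tag{21}$$

*Removing the outliers.* Let $Q=a_0^2+4\mu\sum_{i=1}^Id_i\min\{a_i,\kappa_i\}$. Summing (21) yields
$$a_j^2+\mu\sum_{i=1}^jd_ia_i\le Q\qquad(0\le j\le I). \tag{22}$$
In particular, every $a_j$ is at most $\sqrt Q$.

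The sum defining $Q$ contains one term $\min\{a_i,\kappa_i\}$ for each slot $t\in(t_{i-1},t_i]$. Bound this term by $\sqrt Q$ if $t\in O$, and by $\kappa_i=\varepsilon^t+\mu\tau/2$ otherwise. With $S=\sum_{t\notin O}\varepsilon^t$, we obtain
$$Q\le a_0^2+4\mu S+2\mu^2\tau T+4\mu|O|\sqrt Q.$$
The last term is at most $Q/2+8\mu^2|O|^2$. Hence
$$Q\le2a_0^2+8\mu S+4\mu^2\tau T+16\mu^2|O|^2. \tag{23}$$

*Summing over slots.* For $t\in(t_{i-1},t_i]$ we have $y^{t-1}=y^{t_i-1}$, so $\|w^t\|\le a_i+\frac76\mu\tau$. Each of the remaining $\ell=T-t_I\le\tau$ slots has $\|w^t\|\le a_I+\frac16\mu\tau$. Moreover, $\ell a_I\le a_I^2/\mu+\mu\tau\ell/4$. By (22) with $j=I$,
$$\sum_{t=1}^T\|w^t\|\le\sum_{i=1}^Id_ia_i+\frac{a_I^2}\mu+\frac76\mu\tau T\le\frac Q\mu+\frac76\mu\tau T.$$
Substituting (23) proves (17). ∎

## Appendix C: Proof of Theorem 1 and Corollary 1

Combine (15) with (16), sum over $t$, and use $F\ge\mathsf P$:
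$$\sum_{t=1}^Ts(z^t)\le\frac{F(z^0)-\mathsf P}r+2\sum_{t=1}^T\omega_t+\frac92\tau\Lambda rT.$$
For each node, apply Lemma 2 to a set attaining $M_k(\beta_k)$. Since $4/\rho_k\le1/L_k$, the initial terms total at most $\Delta/r$ by (2). Dividing by $T$ gives (12). The first three terms of (12) total at most $\Delta/(rT)+32rTB$, which gives (13).

For the corollary, take $\beta_k=T^{-1/2}$. The first three terms of (12) then total at most $(\Delta/r_0+49\tau\Lambda r_0)/\sqrt T$. Each update accounts for at most $\tau$ of the numbers $\varepsilon_k^t$. By the Cauchy–Schwarz inequality,
$$\Big[\sum_kM_k(\beta_k)\Big]^2\le\frac KT\sum_{k,t}(\varepsilon_k^t)^2\le\frac{K\tau}T\sum_t\sum_{k\in\mathcal S_t}\|e_k^t\|^2.$$
The right side has expectation $K\tau E_T$. ∎

## Appendix D: Proof of Theorem 2

For $T<\tau$ the right side of (14) exceeds $H$, so assume $T\ge\tau$. Put
$$V=\sum_{t=1}^T\min\{\varepsilon^t,H\},\qquad Z=\max\{V,H\sqrt{\tau T}\}.$$
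Consider a run with radius $r$ that occupies $\ell$ of the $T$ slots, and number these slots from $1$.

*Two bounds involving $o_t$.* Let $t\le\ell-\tau+1$. Between slot $t$ and the first update of node $k$ at or after $t$, the vector $w_k$ moves by at most $\rho_k\tau r/6$. Thus (11) gives
$$\|u_k^t+w_k^t\|\le\varepsilon_k^t+\tfrac16\|u_k^t\|+\tfrac12\rho_k\tau r.$$
With $U_t=\sum_k\|u_k^t\|$, it follows that
$$\omega_t\le\tfrac76U_t+\varepsilon^t+\tfrac12\tau\Lambda r,\qquad U_t\le\tfrac65(\omega_t+\varepsilon^t)+\tfrac35\tau\Lambda r.$$
Together with (8) and (15), these imply
$$\min\{s(z^t),H\}\le3o_t+\min\{\varepsilon^t,H\}, \tag{24}$$
$$o_t\le\|\nu^t\|+\tfrac65\omega_t+\tfrac85\tau\Lambda r+\tfrac65\min\{\varepsilon^t,H\}. \tag{25}$$

*A small radius is never halved.* Sum (25) and use (16). Then apply Lemma 2 to every node, with horizon $\ell$ and $O=\{t\le\ell:\varepsilon^t>H\}$. Since $|O|\le V/H$ and $\sum_{t\notin O}\varepsilon^t\le V$,
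$$\begin{aligned}r\sum_{t\le\ell-\tau+1}o_t&\le F(z^0)-\mathsf P+\tfrac{11}5r\sum_{t\le\ell}\omega_t+\tfrac{41}{10}\tau\Lambda r^2T+\tfrac65rV\\&\le\Delta+19rV+36r^2V^2/\Delta+18\tau\Lambda r^2T.\end{aligned}$$
If $r\le\Delta/Z$, the right side is at most $74\Delta$, and no restart occurs.

The first radius is at least $\Delta/Z$, because $Z\ge\tau H$. Hence every radius used exceeds $\Delta/(2Z)$. The geometric sum of $\Delta/r$ over the runs is therefore at most $4Z$.

*Summing over runs.* No restart occurred before the last slot of a run, so $\sum_{t\le\ell-\tau}o_t\le75\Delta/r$. The remaining slots of the run contribute at most $\tau H\le\Delta/r$ to the sum of truncated residuals. By (24), that sum over all runs is at most $226\cdot4Z+V\le905Z$. This proves (14). ∎

## Appendix E: Proof of Theorem 3

The method will see only a linear function. The true objective is kept bounded below by periodic ramps. A random shift places the ramps where few queries fall, so the errors can conceal them.

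If the profile is zero, then $\mathcal E=0$ and the first claim is trivial. In Steps 1–4, assume it is nonzero.

*Step 1: The ramps.* Put $b_k(N+1)=0$. For $\delta>0$ and $a\ge0$, define
$$\chi_k(a)=\min_{1\le j\le N+1}\{b_k(j)+L_k(j\delta-a)_+\},\qquad J(\delta)=\sum_k\int_0^\infty\chi_k(a)\,da.$$
Each $\chi_k$ is nonnegative, nonincreasing and $L_k$-Lipschitz. It vanishes for $a\ge(N+1)\delta$ and satisfies $\chi_k(j\delta)\le b_k(j)$.

Treating the indices up to $j$ and those above $j$ separately gives $\chi_k(j\delta/2)\ge\frac12\min\{b_k(j),L_kj\delta\}$. Consequently,
$$J(\delta)\ge\frac\delta4W,\qquad W:=\sum_k\sum_{j=1}^N\min\{b_k(j),L_kj\delta\}.$$
The function $J$ is continuous. It tends to $0$ as $\delta\to0$ and to $\infty$ as $\delta\to\infty$. Fix $\delta$ with $J(\delta)=\Delta/2$, so that $W\le2\Delta/\delta$.

The indices $j$ with $b_k(j)\ge L_kj\delta$ form an initial segment, of length $m_k$ say. Then
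$$\frac\delta2\sum_kL_km_k^2+\sum_k\sum_{j>m_k}b_k(j)\le W\le\frac{2\Delta}\delta.$$
For this choice of the $m_k$, each of the two terms in the braces of (18) is at most $2\Delta/\delta$. Thus
$$\mathcal E\le\frac{4\Delta}{N\delta}. \tag{26}$$

*Step 2: The instance.* Let $R=16N\delta$, $\lambda=\Delta/(4R)$ and $d=\lceil8\ln(4N')\rceil$. By (26), $\lambda\ge\mathcal E/256$. Draw $\alpha$ uniformly from $[0,R)$ and $\theta_1,\dots,\theta_d$ uniformly from $[0,2\pi)$, all independently. For $z=(x,v)\in\mathbb R\times\mathbb R^d$, set
$$\sigma(v)=\frac Rd\sum_{l=1}^d\sin\Big(\frac{\sqrt d\,v_l}R+\theta_l\Big),\qquad p(z)=x+\sigma(v),$$
$$\psi_k(a)=\tfrac14\chi_k\big(\operatorname{dist}(a,\alpha+R\mathbb Z)\big),\qquad g_k(z)=\int_0^{p(z)}\psi_k(a)\,da,\qquad h(z)=-\lambda x.$$
We have $|\sigma|\le R$, $\|\nabla p\|\le\sqrt2$ and $\|\nabla^2p\|\le1/R$. Also, $\psi_k$ is $(L_k/4)$-Lipschitz and $0\le\psi_k\le L_kR/32$. So $\nabla g_k=\psi_k(p)\nabla p$ is Lipschitz with constant at most $L_k/2+L_k/32\le L_k$.

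The sum $\psi=\sum_k\psi_k$ has integral $J(\delta)/2=\lambda R$ over one period. Hence $\Psi(a)=\int_0^a(\psi-\lambda)$ is $R$-periodic. Since $\Psi'\ge-\lambda$, its oscillation is at most $\lambda R$. As $F(z)=\lambda\sigma(v)+\Psi(p(z))$,
$$F(0)-\mathsf P\le3\lambda R=3\Delta/4.$$
The Lipschitz property gives $\int_0^\infty\chi_k\ge\chi_k(0)^2/(2L_k)$. Therefore
$$\sum_k\frac{\|\nabla g_k(0)\|^2}{L_k}\le\sum_k\frac{\chi_k(0)^2}{8L_k}\le\frac\Delta8.$$
So (2) holds for all $\alpha$ and $\theta$.

Finally, $\nabla F=(\psi(p)-\lambda,\ \psi(p)\nabla\sigma)$. Wherever $\|\nabla\sigma(v)\|\ge1/2$,
$$s(z)^2\ge(\psi(p)-\lambda)^2+\psi(p)^2/4\ge\lambda^2/5\ge(\mathcal E/600)^2. \tag{27}$$

*Step 3: The errors.* Call an error sequence *admissible* if there is one permutation $\pi$ of the rounds with $\|e_k^{\pi(j)}\|\le b_k(j)$ for all $k$ and $j$. In each round, all nodes reply $0$ if the resulting errors, padded with zeros for future rounds, are admissible. Otherwise they all reply exactly. By induction, the errors are always admissible, and so they obey the profile.

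*Step 4: The ramps stay hidden.* Fix the randomness of the method, and simulate it with all replies equal to $0$. The simulated queries $q^1,\dots,q^N$ and the simulated list do not depend on $(\alpha,\theta)$.

Given $\theta$, regard the numbers $p(q^i)$ as points on the circle $\mathbb R/R\mathbb Z$, counted with multiplicity. Call an open arc of radius $j\delta$, with $1\le j\le N$, *crowded* if it contains at least $j$ of these points. We bound the set of centers of crowded arcs by the covering argument behind the Hardy–Littlewood maximal inequality.

Repeatedly select a crowded arc of largest radius that is disjoint from those already selected. By disjointness, the selected radii total at most $N\delta$. Every crowded arc meets a selected arc of at least its own radius. Its center therefore lies in the concentric arc of twice the selected radius. These enlarged arcs have total length at most $4N\delta=R/4$.

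Hence, with probability at least $3/4$, no crowded arc is centered at $\alpha$. In that event, the $j$-th nearest point $p(q^i)$ is at distance at least $j\delta$ from $\alpha$. For the corresponding query and every $k$,
$$\|\nabla g_k(q^i)\|\le\chi_k(j\delta)\le b_k(j).$$
Replying $0$ throughout is then admissible, and so is every initial segment of these replies. The actual run therefore coincides with the simulation.

At each point of the simulated list, $\|\nabla\sigma\|^2$ is an average of $d$ independent variables in $[0,1]$ with mean $1/2$. By Hoeffding's inequality, it is below $1/4$ with probability at most $e^{-d/8}\le1/(4N')$. By a union bound, (27) holds at every point actually listed with probability at least $1/2$.

Now average over the randomness of the method. By Fubini's theorem, the same probability bound holds for some fixed $(\alpha,\theta)$. This proves the first claim.

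*Step 5: The error-free term.* We use the case $p=1$ of [12, Theorem 2]. It provides an absolute constant $c_1>0$ with the following property. For every randomized first-order method, all $L,\Delta_0>0$ and every integer $\ell\ge1$, there is an $L$-smooth $f_0$, in some finite dimension, with $f_0(0)-\inf f_0\le\Delta_0$, such that with probability at least $1/2$ each of the first $\ell$ queries has gradient norm at least $c_1\sqrt{L\Delta_0/\ell}$.

Apply this with $\Delta_0=\Delta/3$ and $\ell=2N$, treating the listed points as further queries. Take $h=0$, $g_k=(L_k/L)f_0$ and no errors. The sum in (2) equals $\|\nabla f_0(0)\|^2/L\le2\Delta_0$, so (2) holds. Choosing the harder of the two instances proves the second claim. ∎

## Appendix F: Proof of Proposition 1

Let $\gamma=1/(\rho+1/\eta)$, and start from $x^0=y^0=z^0=0$. The updates reduce to
$$z^1=0,\qquad x^t=x^{t-1}-\gamma\big(g'(z^t)+e^t\big),\qquad z^{t+1}=2x^t-x^{t-1}.$$
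Put $A=4\sqrt{T/\gamma}$ and $D=\gamma(2A+T)$. The assumption $T\ge8/\gamma$ gives $A\le\sqrt2\,T$, and hence $D\le4\gamma T$. Define a $1$-smooth function by $g(0)=0$ and
$$g'(z)=-1+\big(\min\{z,\gamma A-z\}\big)_++(z-D)_+.$$

The triangular term has area $\gamma^2A^2/4=4\gamma T\ge D$, and half of this area is at least $\gamma A$. Therefore $g\ge0$ on $[\gamma A/2,D]$. On either side of this interval, direct integration gives $g\ge-1/2$. Since $g'(0)=-1$, condition (2) holds with $\Delta=3/2$.

Take $e^1=-A$, and let all other errors be zero. By induction, $x^t=\gamma(A+t)$ for $1\le t\le T$, while $z^2=2\gamma(A+1)$ and $z^t=\gamma(A+t)$ for $3\le t\le T$. Indeed, all these points $z^t$ lie in $\{0\}\cup[\gamma A,D]$, where $g'=-1$. Thus $s(z^t)=1$ for every $1\le t\le T$. ∎

## References

[1] S. Kumar, K. Rajawat, and D. P. Palomar, "Distributed inexact successive convex approximation ADMM: Analysis-Part I," arXiv:1907.08969, 2019.

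[2] A. Cutkosky and H. Mehta, "Momentum improves normalized SGD," in *Proc. ICML*, 2020.

[3] D. Kovalev, "Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization," arXiv:2503.12645, 2025.

[4] B. Turan, C. A. Uribe, H.-T. Wai, and M. Alizadeh, "Robust distributed optimization with randomly corrupted gradients," arXiv:2106.14956, 2021.

[5] R. Dorfman, N. Yehya, and K. Y. Levy, "Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers," arXiv:2402.02951, 2024.

[6] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from history for Byzantine robust optimization," in *Proc. ICML*, 2021.

[7] S. Khirirat, E. Gorbunov, S. Horváth, R. Islamov, F. Karray, and P. Richtárik, "Clip21: Error feedback for gradient clipping," arXiv:2305.18929, 2023.

[8] G. Malinovsky, P. Richtárik, S. Horváth, and E. Gorbunov, "Byzantine robustness and partial participation can be achieved at once: Just clip gradient differences," in *Proc. NeurIPS*, 2024.

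[9] E. Shulgin, S. Khirirat, and P. Richtárik, "Smoothed normalization for efficient distributed private optimization," arXiv:2502.13482, 2025.

[10] S. Wang and V. Y. F. Tan, "A mirror descent-based algorithm for corruption-tolerant distributed gradient descent," arXiv:2407.14111, 2024.

[11] M. Gösgens and B. P. G. Van Parys, "Subgradient methods for nonsmooth convex functions with adversarial errors," arXiv:2510.03072, 2025.

[12] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, pp. 71–120, 2020.

[13] A. Shyam and B. Bullins, "On the limits of biased derivative information for nonconvex stochastic optimization," arXiv:2606.19553, 2026.
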